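# What Entropy Numbers Guarantee for Herding

Claude

*Autonomous unpublished manuscript*

## Abstract

Herding approximates a kernel mean by a convex combination of a few feature vectors. If these vectors have entropy numbers $\epsilon_n\le n^{-\beta}$, Makovoz's theorem provides an $m$-term approximation with error $O(m^{-1/2}\cdot m^{-\beta})$. Van Rooyen and Menon [20] suggested that herding does better still, and asked for a convergence bound in terms of entropy numbers.

We give such a bound for corrective herding, which refits its weights over all points used in the last $M$ iterations. For $\beta\ne1/2$ and $1\le M\le m$, the worst case error after $m$ iterations has exact order

$$m^{-1/2}\,M^{-(\beta-1/2)_+}.$$

At $\beta=1/2$ our bounds differ by a factor $\sqrt{\log 2M}$. Even with unlimited memory, herding therefore guarantees only the smaller of Makovoz's two factors, and not their product. The hard samples use a specially built kernel and depend on $m$ and $M$. The same construction shows that Wolfe's minimum norm point algorithm takes exponentially many steps under its original insertion rule. For herding with line search, entropy numbers give no gain in the worst case exponent.

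## 1 Basic Notation

Let $\mathcal H$ be a real Hilbert space and $S\subseteq\mathcal H$ a finite set, with convex hull $\mathrm{Hull}(S)$. The $n$th *entropy number* $\epsilon_n(S)$ is the smallest radius at which $n$ closed balls cover $S$. A *sample* is a finite list of vectors, possibly with repetitions. Write $(x)_+=\max(x,0)$.

Throughout, $\beta>0$. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change between occurrences. We call $S$ *$\beta$-regular* if it lies in the unit ball and $\epsilon_n(S)\le n^{-\beta}$ for all $n\geq1$.

## 2 Herding a Kernel Mean

The mean classifier scores an instance $x$ by $\langle\omega,\phi(x)\rangle$, where $\omega$ is the average of the signed feature vectors $y_i\phi(x_i)$. Let $S$ be the set of these vectors. To evaluate the classifier cheaply, one replaces $\omega$ by a nearby convex combination of a few elements of $S$, called a *herd*.

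Herding [6] builds this combination greedily and is an instance of the Frank-Wolfe algorithm [1]. With line search its error is $O(m^{-1/2})$. The error also decays exponentially when $\omega$ is in the relative interior of the hull [2], but the exponent depends on the distance to the boundary, which can be arbitrarily small.

Makovoz's theorem [15] needs no such condition. For even $m$, every $\omega\in\mathrm{Hull}(S)$ has an $m$-term convex approximation $\tilde\omega$ with

$$\|\omega-\tilde\omega\|=O\big(\epsilon_{m/2}(S)/\sqrt m\big).\tag{1}$$

Section 8.6 of [20] asks what entropy numbers imply for herding itself. We answer this for line search and for the following stronger family of methods.

**Algorithm 1** (Corrective herding with memory $M$).

**Data:** A finite set $S$, a target $\omega\in\mathrm{Hull}(S)$ and $M\in\{1,2,\dots,\infty\}$.

**Initialization:** Choose $z_1\in\arg\max_{z\in S}\langle\omega,z\rangle$. Set $\omega_1=z_1$ and $W_1=H_1=\{z_1\}$, with $H_i=\emptyset$ for $i\le0$.

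**For** $i=1,2,\dots$, while $\omega_i\neq\omega$:

- Select $z_{i+1}\in\arg\max_{z\in S}\langle\omega-\omega_i,z\rangle$.
- Set $W_{i+1}=\{z_{i+1}\}\cup H_i\cup\dots\cup H_{i+1-M}$.
- Let $\omega_{i+1}$ be the point of $\mathrm{Hull}(W_{i+1})$ nearest to $\omega$.
- Write $\omega_{i+1}$ as a convex combination of $W_{i+1}$, using only $H_i\cup\{z_{i+1}\}$ when this is possible. Let $H_{i+1}$ be the points with positive weight.

The case $M=\infty$ is *fully corrective* herding. For $M=1$, a point is forgotten as soon as its weight vanishes. Write $r_i=\omega-\omega_i$ and $e_i=\|r_i\|$, with $e_i=0$ after termination.

## 3 Rates of Convergence via Entropy Numbers

The first result is an exponential bound of the kind requested in [20]. It holds down to the scale $\epsilon_n(S)$, wherever the target lies in the hull.

**Theorem 1** (Entropy Bound for Herding). *For every finite $S$, every $\omega\in\mathrm{Hull}(S)$ and all integers $i\ge1$ and $1\le n\le M$, algorithm 1 satisfies*

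$$e_{i+n}^4\le4\,\epsilon_n(S)^2\,\big(e_i^2-e_{i+n}^2\big).\tag{2}$$

*Consequently $e_{1+kn}\le\max\{2\epsilon_n(S),\,2^{-k/2}e_1\}$ for all $k\ge0$.*

Our main result says that the rates implied by (2) cannot be improved, except possibly by a logarithmic factor at $\beta=1/2$. Let $E_\beta(m,M)$ be the supremum of $e_m$ over all runs of algorithm 1 on $\beta$-regular sets.

**Theorem 2** (Worst Case Rate). *For $\beta\ne1/2$ and all $1\le M\le m$,*

$$c\,m^{-1/2}M^{-(\beta-1/2)_+}\le E_\beta(m,M)\le C\,m^{-1/2}M^{-(\beta-1/2)_+}.$$

*For $\beta=1/2$ the same holds with the lower bound divided by $\sqrt{\log 2M}$. The lower bounds are attained in dimension $\lceil\log_2m\rceil+2$, with $\omega$ the mean of a sample that depends on $\beta$, $m$ and $M$.*

During the first $m$ iterations, memory $m$ is the same as unlimited memory. For $\beta\ne1/2$ we obtain the following comparison. Its first row uses theorem 5 below.

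| Method | Order of the worst case error |
|---|---|
| Herding with line search | $m^{-1/2}$ |
| Corrective herding, fixed memory | $m^{-1/2}$ |
| Fully corrective herding | $\min\{m^{-1/2},\,m^{-\beta}\}$ |
| Best $m$-term convex approximation | at most $m^{-1/2}\cdot m^{-\beta}$ |

For $\beta>1/2$, fully corrective herding misses (1) by a factor of order $\sqrt m$. Any finite list of vectors is the list of signed feature vectors of some kernel, so the lower bounds apply to sparsifying the mean classifier. All proofs are in the additional material.

### 3.1 The Size of the Herd

Theorem 2 counts iterations. A selected point can later receive zero weight, so one might hope that the returned herd is always much smaller than this count. It need not be.

**Theorem 3** (Worst Case Herd Size). *Let $\beta\ne1/2$ and let $\delta>0$ be sufficiently small. Stop fully corrective herding as soon as $e_i\le\delta$. On every $\beta$-regular set, the returned herd has at most $C\delta^{-\min(2,1/\beta)}$ points. For the mean of some $\beta$-regular sample, it has at least $c\,\delta^{-\min(2,1/\beta)}$ points and contains every distinct point of the sample.*

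By (1), $O(\delta^{-2/(1+2\beta)})$ points would suffice. The theorem concerns the herd as returned. In our example most of its weights are small, and a separate pruning stage could remove them.

### 3.2 Relation to Wolfe's Algorithm

Wolfe's algorithm [22] finds the point of $\mathrm{Hull}(S)$ nearest to a target, which may lie outside the hull. It was applied to herding in [1]. It starts at the nearest point of $S$ and maintains an affinely independent herd.

Each *major cycle* inserts one point. The algorithm then moves towards the projection of the target onto the affine hull of the herd. Whenever a weight reaches zero, it deletes that point and recomputes the projection. Wolfe's original insertion rule is the selection rule of algorithm 1.

De Loera, Haddock and Rademacher [7] proved an exponential lower bound for a different rule, which inserts the improving point nearest to the target. Their result does not cover the original rule.

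**Theorem 4** (Wolfe's Rule is Exponential). *For every $L\ge1$ there are a target and at most $3L$ points in $\mathbb R^{L+1}$, all with rational coordinates of $O(L)$ bits, on which Wolfe's algorithm with its original insertion rule performs at least $2^L$ major cycles.*

### 3.3 Relation to Line Search

The algorithm of [20] takes $\omega_{i+1}$ to be the point nearest to $\omega$ on the segment from $\omega_i$ to the newly selected point. For this method, slow convergence is not confined to specially built kernels.

**Theorem 5** (Saturation of Line Search).

*(a) For every $m$ there are three points in the unit ball, a target in their hull and a starting point among them for which herding with line search has $e_m\ge1/(4\sqrt m)$.*

*(b) Let $Z$ be a separable metric space and $\psi:Z\to\mathcal H$ a bounded continuous map such that $Q\mapsto\omega_Q=\mathbb E_{z\sim Q}\psi(z)$ is injective on distributions. Suppose that $P$ is not concentrated on a countable set and that $\inf_z\|\psi(z)-\omega_P\|>0$. Then line search with target $\omega_P$, under any rule for selecting points of $\psi(Z)$, satisfies*

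$$\sum_{m\ge1}\frac{e_m}{\sqrt m}=\infty.$$

Part (b) implies $e_m\ge m^{-1/2}(\log m)^{-2}$ infinitely often. It applies to the Gaussian kernel with any $P$ that has a density, because the mean map is injective [19] and $\|\psi(z)\|=1>\|\omega_P\|$. Both parts use the step size argument of Canon and Cullum [3], and part (a) is a version of their zigzag example.

### 3.4 Comparisons with Previous Work

Entropy bounds are known for greedy methods with *unrestricted real* weights. Siegel and Xu [18] show that the orthogonal greedy algorithm matches the polynomial entropy rate of the symmetric convex hull. Together with [4], this gives error $O(m^{-1/2-\beta})$ on $\beta$-regular sets. Extensions appear in [13, 14], and applications to kernel quadrature in [8]. Theorem 2 shows that the corresponding statement for projection onto the convex hull is false.

For corrective Frank-Wolfe methods, the standard guarantees are $O(m^{-1/2})$ [5, 9] and linear rates that depend on the facial geometry of the hull [12]. The lower bounds of Jaggi [9] and Vijaykumar [21] show that no sparse combination is accurate, so they cannot exceed (1). Ours follows the iterates of the algorithm, on samples for which accurate sparse combinations exist.

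The pigeonhole step in theorem 1 goes back to Kelley's analysis of cutting planes [10]. An exponential lower bound for that method appears in section 3.3.2 of [17]. Making a pivoting method count in binary is an idea familiar from Klee and Minty [11] and from Melekopoglou and Condon [16]. What we add is a counter realized by Euclidean projections, whose entropy numbers and error match (2).

## 4 Why Not the Product?

Suppose herding selects a point close to an earlier one. With unrestricted weights it can move along their difference, which is a short vector, and make substantial progress. With convex weights this move requires the earlier point to have weight to give up.

Our construction withholds that weight. The residual encodes a binary counter, and each selection increments it. The herd contains one point per digit and a base point that carries most of the weight. Rapidly changing digits use long coordinates and slowly changing digits use short ones, which keeps the entropy numbers small.

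If digit $j$ uses a coordinate of length $D_j$, changing it reduces the squared error by about $D_j^{-2}$. Counting to $2^L$ therefore reduces it by about $\sum_j2^{L-j}D_j^{-2}$. We choose the lengths so that this sum is a small constant.

## 5 Concluding Remarks

We have determined the worst case rate of corrective herding under polynomial entropy decay, apart from a factor $\sqrt{\log2M}$ at $\beta=1/2$. Entropy improves the exponent only when $\beta>1/2$ and the memory grows, and even then it does not yield Makovoz's rate. These are worst case statements over kernels and targets. A particular kernel with a well spread target may allow faster corrective herding, but a proof must use more than upper bounds on entropy numbers.

## 6 Additional Material

### 6.1 Proof of Theorem 1

The errors are nonincreasing, and we may assume $e_{i+n}>0$. The projection and selection steps give, for every $a\le i+n$,

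$$\langle r_a,x-\omega_a\rangle\le0\quad\text{for }x\in\mathrm{Hull}(W_a),\tag{3}$$

$$\langle r_a,z_{a+1}-\omega_a\rangle\ge\langle r_a,\omega-\omega_a\rangle=e_a^2.\tag{4}$$

By (4), $e_{a+1}<e_a$. Since $W_{a+1}\setminus\{z_{a+1}\}\subseteq W_a$, it follows that $z_{a+1}\in H_{a+1}$.

Two of the points $z_{i+1},\dots,z_{i+n+1}$ lie in a common ball of radius $\epsilon_n(S)$. Call them $z_{a+1}$ and $z_{b+1}$, where $i\le a<b\le i+n$. As $b-a\le M$, the set $W_b$ contains $H_a$ and $H_{a+1}$. So (3) applies at iteration $b$ to both $\omega_a$ and $z_{a+1}$.

The first choice gives

$$\|r_b-r_a\|^2\le e_a^2-e_b^2.$$

The second, together with (4) and the maximality of $z_{a+1}$, gives

$$e_b^2\le\langle r_b,z_{b+1}-z_{a+1}\rangle\le\langle r_b-r_a,z_{b+1}-z_{a+1}\rangle\le2\epsilon_n(S)\|r_b-r_a\|.$$

Squaring and using monotonicity proves (2).

If $e_{i+n}>2\epsilon_n(S)$, then (2) implies $e_{i+n}^2\le e_i^2/2$. This proves the last claim. $\square$

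### 6.2 Proof of the Upper Bound in Theorem 2

Put $K=2\cdot4^\beta$ and $F(n)=n^\beta e_n$. Then $F(1)\le2\le K$, and (2) gives $F(2n)^4\le K^2F(n)^2$ for $n\le M$. Hence $F(n)\le K$ for every power of two $n\le M$.

Fix such an $n$ and set $x_k=n^{2\beta}e_{kn}^2/4$. Then $x_k\le x_1\le16^\beta$, and (2) gives $x_{k+1}(1+x_{k+1})\le x_k$. As long as $x_{k+1}>0$,

$$\frac1{x_{k+1}}\ge\frac1{x_k}+\frac1{1+x_{k+1}}\ge\frac1{x_k}+\frac1{1+16^\beta}.$$

Thus $x_k\le(1+16^\beta)/k$. Taking $k=\lfloor m/n\rfloor\ge m/(2n)$ yields

$$e_m^2\le8(1+16^\beta)\,\frac{n^{1-2\beta}}m.$$

Choose $n=1$ if $\beta\le1/2$. Otherwise choose the largest power of two not exceeding $M$. $\square$

### 6.3 A Binary Counter

Fix integers $1\le\ell\le L$. Identify $t\in\{0,\dots,2^L-1\}$ with its digit vector, where $t=\sum_{i=1}^Lt_i2^{i-1}$. By convention, digit $L+1$ is always zero.

For $0\le s\le2^L-2$ define

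$$j(s)=\min\{i:s_i=0\},\qquad k(s)=\max\{j(s),\ell\}+1,\qquad\lambda(s)=\big(j(s),\ s\bmod2^{k(s)}\big).$$

We call $\lambda(s)$ the *label* of $s$ and order labels lexicographically. With $k=k(s)$, define an affine function on $\mathbb R^L$ by

$$g_s(b)=1-\sum_{i<k:\ s_i=0}b_i-\begin{cases}b_k&\text{if }s_k=0,\\1-b_k&\text{if }s_k=1.\end{cases}$$

This function depends only on $\lambda(s)$. We call it a *counter test* of level $j(s)$. There is also a *floor test* of each level $j\in\{1,\dots,L\}$, namely $b\mapsto-b_j$.

Every test of level $j$ has the form $g(b)=h-\sum_i\kappa_ib_i$, where $h\in\{0,1\}$, $|\kappa_i|\le1$ and

$$\kappa_j=1,\qquad\kappa_i=0\ \text{ unless }j\le i\le\max\{j,\ell\}+1,\qquad\kappa_i\ge0\ \text{ for }i\le\ell.\tag{5}$$

The *holder* of level $j$ at $t$ is $g_s$ for the largest $s<t$ with $j(s)=j$. If there is no such $s$, it is the floor test of level $j$.

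**Lemma 1** (Counter).

*(a) Each $g_s(t)$ is an integer at most $1$. For $t\le2^L-2$ we have $g_t(t)=1$, and $g_s(t)=1$ implies $\lambda(s)\ge\lambda(t)$.*

*(b) Every holder at $t$ vanishes at $t$. In passing to $t+1$, only the holder of level $j(t)$ changes. It is replaced by $g_t$, and the replaced test equals $-1$ at $t+1$.*

*(c) If a holder at $t'$ is positive at some $t>t'$, then $\ell<L$ and $t-t'>2^{\ell-1}$.*

**Proof.** (a) The subtracted terms are all $0$ or $1$. Hence, with $k=k(s)$,

$$g_s(t)=1\iff t_i\le s_i\text{ for all }i<k,\text{ and }t_k=s_k.\tag{6}$$

This holds for $s=t$. Whenever it holds, $t_{j(s)}=0$, so $j(t)\le j(s)$. If these levels agree, then $k(t)=k$ and $t\bmod2^k\le s\bmod2^k$.

(b) If the holder of level $j$ is the floor test, then $t<2^{j-1}$, so $t_j=0$. Otherwise let it be $g_s$, and put $k=k(s)$.

If $t_j=1$, then $s$ and $t$ agree above digit $j$. The only nonzero subtracted term is $t_j$, so $g_s(t)=0$.

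If $t_j=0$, the digits of $t$ above $j$ are obtained by incrementing those of $s$. So there is an $i>j$ with $s_i=0$ and $t_i=1$. Strictly between $j$ and $i$ the digits of $s$ are $1$ and those of $t$ are $0$, and above $i$ they agree. If $i<k$, the only nonzero subtracted term is $t_i$. If $i\ge k$, it is the final term. In both cases $g_s(t)=0$.

The replacement rule follows from the definition of a holder. Incrementing $t$ raises digit $j(t)$ and preserves all higher digits. By (5), the replaced test falls from $0$ to $-1$.

(c) Floor tests are never positive on digit vectors. So let the holder be $g_s$, with $j=j(s)$ and $k=k(s)$. Integers of level $j$ recur with period $2^j$, so $s<t'\le s+2^j$.

By (6), $t\bmod2^k\le s\bmod2^k$ and $t_k=s_k$. Since $t>s$ and $s_j=0$,

$$t-s\ge2^k-(s\bmod2^{k-1})\ge2^{k-1}+2^{j-1}+1.$$

This is impossible if $\ell=L$, since then $k=L+1$. It also gives

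$$t-t'>2^{k-1}-2^{j-1}\ge2^{k-2}\ge2^{\ell-1}.\qquad\square$$

### 6.4 Realizing the Counter by Projections

Choose lengths $D_1,\dots,D_L>0$. Put $w_j=D_j^{-2}$, $\theta_0=0$ and $\theta_j=2\theta_{j-1}+w_j$. Assume that

$$\theta_L=\sum_{j=1}^L2^{L-j}w_j\le\frac18.\tag{7}$$

In particular, $\sum_j\theta_j\le2\theta_L\le1/4$ and $\sum_jw_j\le1/8$.

Let $u_0,\dots,u_L$ be an orthonormal basis of $\mathbb R^{L+1}$. For a digit vector $b$ and a test $g(b)=h-\sum_j\kappa_jb_j$, define

$$\tau=u_0+\sum_j\theta_jD_ju_j,\qquad\nu(b)=u_0-\sum_j\frac{b_j}{D_j}u_j,\qquad v(g)=hu_0+\sum_j\kappa_jD_ju_j.$$

Then $\langle\nu(b),v(g)\rangle=g(b)$.

The target is $\tau$. Choose numbers $\sigma_\lambda\in(3,4)$ that strictly decrease with the label $\lambda$. The set $S$ consists of:

- the origin;
- the *floor points* $16j^2D_ju_j$, each a multiple of $v(g)$ for the floor test $g$ of level $j$;
- one *counter point* $\sigma_{\lambda(s)}v(g_s)$ for each label;
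- a *terminal point* $z_*$, chosen sufficiently close to $2\tau$.

**Lemma 2** (Positive Weights). *Choose any one test of each level and any $b\in\{0,1\}^L$. For some $\rho\in[1/2,1]$, the vector $\tau-\rho\nu(b)$ is a convex combination of the origin and the $L$ corresponding points of $S$, with all weights positive. These $L+1$ points are affinely independent.*

**Proof.** Let the chosen test $g^i$ of level $i$ have coefficients $h^i$ and $\kappa^i_j$. By (5), the matrix $(\kappa^i_j)$ is triangular with unit diagonal. This proves independence.

For $\rho\in[0,1]$, let $a_1,\dots,a_L$ solve

$$a_j+\sum_{i<j}\kappa^i_ja_i=\theta_j+\rho b_jw_j.\tag{8}$$

Put $A_0=0$. Put $A_j=a_1+\dots+a_j$ for $1\le j\le\ell$, and $A_j=a_j$ for $j>\ell$. We show by induction that $a_j>0$ and $A_j\le2\theta_j$.

If $j>\ell+1$, only $i=j-1$ contributes to the sum in (8). In every case, therefore, that sum has absolute value at most $A_{j-1}\le2\theta_{j-1}$. Hence

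$$a_j\ge\theta_j-2\theta_{j-1}=w_j>0.$$

If $j\le\ell$, the sum is nonnegative, so $a_j\le\theta_j+w_j$. If $j>\ell$, then $a_j\le\theta_j+w_j+A_{j-1}$. Either way,

$$A_j\le\theta_j+w_j+A_{j-1}\le2\theta_j.$$

This completes the induction and gives $\sum_ja_j\le2\sum_j\theta_j\le1/2$.

The continuous function $\rho\mapsto1-\rho-\sum_ih^ia_i$ is nonnegative at $1/2$ and nonpositive at $1$. At a zero of this function, (8) gives

$$\tau-\rho\nu(b)=\sum_ia_iv(g^i).$$

The point of $S$ belonging to $g^i$ is $v(g^i)$ times a scalar greater than $3$. The weights on these points are therefore positive and sum to less than $1$. The origin takes the remaining weight. $\square$

Let $B_t$ consist of the origin and the points belonging to the holders at $t$. Apply lemma 2 to these tests with $b=t$, and call the resulting point

$$p_t=\tau-\rho_t\nu(t).$$

By lemma 1(b), $\nu(t)$ is orthogonal to $B_t$, and hence to $p_t$. So $p_t$ is the projection of $\tau$ onto the affine hull of $B_t$. Moreover $\|\tau-p_t\|\ge\rho_t\ge1/2$.

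**Lemma 3** (Trajectory). *Suppose $M\le2^{\ell-1}$ or $\ell=L$. Started at the origin, algorithm 1 first selects the $L$ floor points in some order. For $0\le t\le2^L-1$, it then has iterate $p_t$ and herd $B_t$ at iteration $L+1+t$.*

**Proof.** We calculate with $z_*=2\tau$. The comparisons involving $z_*$ are strict and finite in number, so they persist nearby. Call the inner product of a point with the current residual its *score*.

*The floor points.* Suppose that only the origin and floor points have been selected, and let $U\neq\emptyset$ be the set of missing levels. By orthogonality, the iterate is $\sum_{j\notin U}\theta_jD_ju_j$. Its floor weights $\theta_j/(16j^2)$ are positive and sum to less than $1$. The residual is

$$u_0+\sum_{j\in U}\theta_jD_ju_j.$$

Put $Y=\sum_{j\in U}\theta_j/w_j\ge1$. Counter points score at most $4(1+Y)\le8Y$, and the terminal point scores at most $2(1+Y)\le4Y$. Points already selected score zero.

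A missing floor point scores $16j^2\theta_j/w_j$. One of these scores exceeds $8Y$, since otherwise $Y\le(Y/2)\sum_jj^{-2}<Y$. So a missing floor point is selected. After $L$ such steps the herd is $B_0$ and the iterate is $p_0$.

*Selection.* Suppose the iterate is $p_t$, where $t\le2^L-2$. A counter point scores $\rho_t\sigma_{\lambda(s)}g_s(t)$. By lemma 1(a), the unique largest of these scores belongs to $\lambda(t)$, and it exceeds $3\rho_t$.

The origin and the floor points score at most zero. The terminal point scores

$$2\langle\tau-p_t,\tau\rangle=2\|\tau-p_t\|^2=2\rho_t^2\Big(1+\sum_jt_jw_j\Big)\le\frac94\rho_t.$$

The point belonging to $g_t$ is therefore selected.

*Correction.* The new working set $W$ contains $B_{t+1}$. Every other point of $W$ is a floor point, or belongs to a holder at some $t'$ with $0<t+1-t'\le M$. By lemma 1(b) and (c), every $z\in W$ satisfies

$$\langle\nu(t+1),z\rangle\le0=\langle\nu(t+1),p_{t+1}\rangle.$$

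Hence $p_{t+1}$ is the projection of $\tau$ onto $\mathrm{Hull}(W)$.

This projection can be written using the old herd and the new point, so the algorithm uses only those points. The replaced holder has negative score at $p_{t+1}$ and must receive zero weight. By lemma 2, the new herd is exactly $B_{t+1}$. $\square$

### 6.5 Proof of the Lower Bound in Theorem 2

Take $L=\lceil\log_2m\rceil+1$ and $\ell=\lceil\log_2M\rceil+1$. Define

$$G=\sum_{j=0}^{\ell}2^{(2\beta-1)j},\qquad R^2=32\cdot2^LG,\qquad D_j=\begin{cases}R\,2^{-\beta j}&j\le\ell,\\R\,2^{-\beta\ell-(j-\ell)/4}&j>\ell.\end{cases}$$

Condition (7) holds, because

$$\theta_L\le\frac{2^L}{R^2}\Big(G+2^{(2\beta-1)\ell}\sum_{i\ge1}2^{-i/2}\Big)\le\frac{4\cdot2^LG}{R^2}=\frac18.$$

Since $m\le2^L$, lemma 3 gives $e_m\ge1/2$. It remains to make the target a sample mean, bound the entropy numbers and arrange the initialization.

*The sample.* Let $n_0$ be the number of floor and counter points, and let $V$ be their sum. For a large integer $N>n_0$, put $z_*=2\tau-V/N$. Take each floor and counter point once, $z_*$ with multiplicity $N$, and the origin with multiplicity $N-n_0$. This sample has $2N$ entries and mean $\tau$.

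*The entropy numbers.* First replace every $\sigma_\lambda$ by $3$ and $z_*$ by $2\tau$. With $\gamma=\min(\beta,1/4)$ we have $D_j\le R2^{-\gamma j}$. Since $R\ge1$, all points have norm at most $CR$. We split them into two parts.

The first part consists of the counter points of level at most $\ell$. There are at most $2^{\ell+1}$ of them. For $0\le i\le\ell$, group them by $(h,\kappa_1,\dots,\kappa_i)\in\{0,1\}^{i+1}$. Each group lies in a ball of radius

$$3\Big(\sum_{j>i}D_j^2\Big)^{1/2}\le CR\,2^{-\beta i}.$$

This part therefore has $n$th entropy number at most $CRn^{-\beta}$ for every $n$.

The second part consists of $0$, $2\tau$ and at most three points of each level. Those of level $j$ lie within $CRj^22^{-\gamma j}$ of $0$ or of $3u_0$. Center balls at $0$, $3u_0$, $2\tau$ and the points of level at most $i$. These at most $3i+3$ balls cover the second part with radius

$$CR\sup_{j>i}j^22^{-\gamma j}\le CR\,(i+1)^{-\beta}.$$

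Combining the two covers gives $\epsilon_n\le CRn^{-\beta}$ for all $n$.

The actual set $S$ is arbitrarily close to this one when $N$ is large and the $\sigma_\lambda$ are close to $3$. Its entropy numbers vanish for $n\ge n_0+2$. So the same bound holds for $S$, with a larger $C$.

*The initialization.* Let $f=u_0+\sum_j2^{-j}D_j^{-1}u_j$. For a test of level $j$, (5) gives

$$\langle f,v(g)\rangle\ge2^{-j}-\sum_{i=j+1}^L2^{-i}>0.$$

Also $\langle f,z_*\rangle>0$ for large $N$. So the origin is the unique maximizer of $\langle-f,\cdot\rangle$ on $S$.

Translate the sample so that its mean is a small positive multiple of $-f$. Algorithm 1 then starts at the image of the origin, and its remaining steps commute with translation. All points still have norm at most $CR$.

Dividing the sample by $CR$ now makes it $\beta$-regular. Since $2^L<4m$,

$$e_m\ge\frac cR\ge\frac c{\sqrt{mG}}.$$

Finally, $G\le C$ for $\beta<1/2$, $G\le C\log2M$ for $\beta=1/2$, and $G\le CM^{2\beta-1}$ for $\beta>1/2$. $\square$

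### 6.6 Proof of Theorem 3

The upper bound follows from theorem 2 and $|H_m|\le m$.

For the lower bound, use section 6.5 with $\ell=L$ and with $L$ as a free parameter. Then $R\le C2^{L\max(\beta,1/2)}$. All $2^L-1$ labels are distinct. By lemma 3, every point except $z_*$ has been selected by iteration $L+2^L$, and the error is still at least $1/2$.

Give each floor and counter point a small nonzero component in its own new orthogonal direction. Define $z_*=2\tau-V/N$ using the perturbed points, so the sample mean remains $\tau$.

With unlimited memory, each iterate is the projection onto the hull of all selected points, and this projection depends continuously on them. The selections in lemma 3 are strict, apart from the irrelevant order of the floor points. For a sufficiently small perturbation, the first $L+2^L$ iterations therefore still select every point except $z_*$, and have error greater than $1/4$. The entropy bound and the initialization also persist.

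By (3) and (4), the next selection must be $z_*$. The iterate then equals $\tau$.

The new directions show that the perturbed floor and counter points, together with $\tau$, are linearly independent. The same holds with $z_*$ in place of $\tau$, so $S$ is affinely independent. The only convex representation of $\tau$ is thus given by the sample frequencies, all of which are positive.

After normalization, the error exceeds $c\,2^{-L\max(\beta,1/2)}$ until this last iteration. Take the largest $L$ for which this quantity is at least $\delta$. The returned herd is all of $S$, and $|S|\ge2^L\ge c\,\delta^{-\min(2,1/\beta)}$. $\square$

### 6.7 Proof of Theorem 4

Use section 6.4 with $\ell=1$ and $D_j=2^{L-j+2}$, and omit the terminal point. Give the $i$th smallest label the multiplier $3+1/(i+1)$. There are at most $2L-1$ labels, so there are at most $3L$ points. All coordinates are rational with $O(L)$ bits.

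Here $\theta_j<2w_j$ and $w_L=1/16$, so (7) holds. Also $\|\tau\|^2\le1+4\sum_jw_j<2$. Every nonzero point of $S$ has norm at least $12$, so the origin is the point nearest to $\tau$ and the algorithm starts there.

As in lemma 3, it first inserts the floor points. Each affine projection in this phase has positive weights, so nothing is deleted. The algorithm reaches $p_0$ with herd $B_0$.

Suppose it is at $p_t$ with herd $B_t$, where $t\le2^L-2$. By the selection step of lemma 3, it inserts the point belonging to $g_t$. That point lies outside the hyperplane spanned by $B_t$. The enlarged herd therefore affinely spans $\mathbb R^{L+1}$, and the algorithm moves from $p_t$ towards $\tau$.

Apply lemma 2 to the holders at $t+1$, but with $b=t$. This gives a point $q=\tau-\rho'\nu(t)$, with $\rho'\ge1/2$, that has positive weights on all of $B_{t+1}$. Among these points, the new one has positive inner product with $\nu(t)$ and the others have zero inner product. Hence

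$$\langle\nu(t),q\rangle>0=\langle\nu(t),p_t\rangle.$$

It follows that $\rho'<\rho_t$, so $q$ lies strictly between $p_t$ and $\tau$.

Barycentric weights vary affinely along this segment. The weight of the replaced holder is positive at $p_t$ and zero at $q$. Every other weight is nonnegative at $p_t$ and positive at $q$. So the algorithm stops at $q$ and deletes exactly the replaced holder.

The affine projection for the remaining herd $B_{t+1}$ is $p_{t+1}$, which has positive weights. The major cycle ends there. By induction, there are at least $L+2^L-1\ge2^L$ major cycles. $\square$

### 6.8 Proof of Theorem 5

Write $\omega_{i+1}=(1-\gamma_i)\omega_i+\gamma_iz_{i+1}$, where $z_{i+1}$ is the selected feature vector. Since $\omega_{i+1}$ is a projection onto a segment containing $\omega_i$,

$$\gamma_i^2\|z_{i+1}-\omega_i\|^2\le e_i^2-e_{i+1}^2.\tag{9}$$

(a) Take the points $(\pm1,0)$ and $(0,h)$, where $h=1/(2\sqrt m)$. Let the target be the origin, and start at $(0,h)$.

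At an iterate $(x,y)$ with $y>0$, the selected point is $(a,0)$ with $a=\pm1$ and $ax\le0$. Its distance from the iterate is at least $1$. By (9), every step is at most $h<1$, so the second coordinate stays positive and $\sum_i\gamma_i^2\le h^2$.

Cauchy-Schwarz gives $\sum_{i<m}\gamma_i\le1/2$. Therefore

$$e_m\ge h\prod_{i<m}(1-\gamma_i)\ge\frac h2.$$

(b) Suppose the series converges. Since $e_m$ is nonincreasing, we have $e_m\to0$, and Cauchy condensation gives $\sum_k2^{k/2}e_{2^k}<\infty$.

Put $d=\inf_z\|\psi(z)-\omega_P\|$. Eventually $\|z_{i+1}-\omega_i\|\ge d/2$. For large $k$, (9) and Cauchy-Schwarz then give

$$\sum_{2^k\le i<2^{k+1}}\gamma_i\le\frac2d\,2^{k/2}e_{2^k}.$$

Thus $\sum_i\gamma_i<\infty$.

Let $Q_i$ be the distribution on $Z$ given by the herd weights at iteration $i$. The total variation distance between $Q_i$ and $Q_{i+1}$ is at most $\gamma_i$. So $Q_i$ converges in total variation to a distribution $Q$ concentrated on the countably many selected points.

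As $\psi$ is bounded, $\omega_Q=\lim_i\omega_i=\omega_P$. Injectivity gives $P=Q$, which contradicts the assumption on $P$. $\square$
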